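# Forecast Combination With Several Objectives: Attainable Oracle Inequalities and the Price of Outlier Protection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combined forecast is often judged by several loss functions, each of which may favor a different candidate. For any finite family of bounded losses, we determine which oracle inequalities one sequential combination can satisfy simultaneously, for all data sequences and all prior weights on the candidates. The characterization gives both the leading constants and the penalty coefficients, up to a factor $1+\varepsilon$ and an additive constant. One scheme, which learns the coefficients of a synthetic loss, attains every attainable family. For deterministic real-valued forecasts and lower semicontinuous losses that grow from zero with the error, a family is attainable if and only if every pair in it is.

We then find the exact worst-case trade-off between squared error, absolute error and the number of large errors. In particular, compare the squared error of the combination with $A_2$ times that of each candidate, and its number of errors above $2\gamma$ with $A_0$ times the candidate's number above $\gamma$. Deterministic methods can meet both goals on every bounded range, in the above sense, exactly when $A_0\ge2$ and $1/A_2+1/A_0\le1$. For randomized methods and $A_2,A_0\ge1$, the exact condition is $(A_2-1)(A_0-1)\ge1/4$.

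*Keywords:* AFTER, Forecast combination, Multiple objectives, Oracle inequality, Outlier protection, Prediction with expert advice

## 1. Introduction

A published forecast usually has several users. Some care about squared error, some about absolute error, and some mainly about how often the forecast is badly wrong. When many candidate forecasts are available, these users may disagree on which one is best. One would like a single combination that serves them all.

Forecast combination goes back to Bates & Granger (1969), and its theory for one loss function is well developed. The AFTER scheme of Yang (2004) and its robust versions (Wei & Yang, 2012) satisfy oracle inequalities, which bound the loss of the combination by that of the best candidate plus a logarithmic penalty. For arbitrary data sequences, Vovk (1998) determined exactly which leading constants and penalty coefficients are possible.

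Cheng & Yang (2015) asked for accuracy and outlier protection at the same time. They added the $L_2$-loss, the $L_1$-loss and a smoothed indicator of a large error into one synthetic loss, $L_{210}$, and proved an oracle inequality for the sum. They regarded the resulting method as serving all three criteria. An inequality for a sum, however, does not give one for each term, and their paper does not say which separate guarantees can hold together.

The closest earlier work is Chernov & Vovk (2009); see also Chernov et al. (2010). They obtain simultaneous oracle inequalities when all the losses are proper and mixable, so that the losses agree on the best forecast for a known distribution. Recent results treat infinite classes of proper losses (Kim et al., 2026; Liu et al., 2026). Omniprediction (Gopalan et al., 2022) allows losses that disagree, but converts the forecast into a different action for each loss. Approachability theory (Blackwell, 1956; Telgarsky, 2011; Lee et al., 2022) controls several average losses at once, but does not identify the optimal penalty coefficients. Blum & Shao (2020) study a primary loss under a constraint on a secondary one. Han et al. (2023) study simultaneous approximation of location objectives when all data are known in advance. To our knowledge, no counterpart of Vovk's characterization is available for several conflicting losses.

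In this paper we give such a characterization for finitely many bounded losses (Theorem 1). It confirms that a synthetic loss is the right tool, with two changes: its coefficients are learned from the data, and each component keeps its own weights on the candidates. For real-valued forecasts and lower semicontinuous losses that grow from zero with the error, the characterization reduces to two objectives and two outcomes at a time (Theorem 2). Theorem 3 treats randomized methods. We then solve the three-loss problem of Cheng & Yang explicitly for deterministic methods (Theorem 4), and the problem of squared error against outliers for randomized methods (Theorem 5).

All results concern the worst case over data sequences, and particular data may allow much better performance. The constants are sharp up to an arbitrarily small relative slack and an additive constant. The penalty coefficients are optimal when the inequalities are required for every prior on the candidates. We do not claim that they are optimal for equal prior weights alone.

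Section 2 gives a motivating example and formulates the problem. Section 3 presents the method and the general theorems, and section 4 applies them to outlier protection. Section 5 concludes. All proofs are in the appendix.

## 2. Combining for Several Objectives

### 2.1. A Limitation of a Fixed Synthetic Loss

The loss of Cheng & Yang (2015) is
$$L_{210}(e)=|e|+\alpha_1e^2/m+\alpha_2m\tilde L_0(e),$$
where $\alpha_1,m>0$, $\alpha_2\ge0$ and $0\le\tilde L_0\le1$. Their basic method averages the candidates with weights proportional to $\exp(-\lambda\times\text{cumulative }L_{210}\text{-loss})$.

*Example 1.* Fix these parameters, an outlier threshold and a small $p>0$. Let the observations be iid, equal to $D$ with probability $p$ and to $0$ otherwise. Two candidates always forecast $0$ and $pD$. The expected $L_{210}$-loss of the first exceeds that of the second by $\alpha_1p^2D^2/m-O(D)$. For large $D$, the law of large numbers therefore shows that the combined forecast converges to $pD$. Its frequency of large errors tends to $1$, while that of the first candidate tends to $p$.

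Thus an oracle inequality for $L_{210}$ need not protect against outliers, even for bounded iid data. Each objective needs its own inequality.

### 2.2. Objectives and Attainability

Let $\mathcal Y$, $\mathcal F$ and $\mathcal A$ be the nonempty sets of possible outcomes, candidate forecasts and combined forecasts. There are $N$ candidates, with prior weights $\pi_j>0$ that sum to one. In period $t$ the candidates announce $\hat y_{j,t}\in\mathcal F$, the method announces $\hat y_t^*\in\mathcal A$, and then $y_t\in\mathcal Y$ is observed. Methods are deterministic unless stated otherwise. Logarithms are natural.

An *objective* is a triple $(L_i,K_i,b_i)$, $1\le i\le M$. Here $L_i(y,a)$ is the loss charged to the combination, $K_i(y,f)$ is the loss charged to a candidate, and $b_i\in(0,\infty]$ is a penalty coefficient. The usual choice is $K_i=A_iL_i$, where $A_i$ is a leading constant.

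**Condition 1:** There are constants $B_i>0$ such that $L_i$ and $K_i$ take values in $[0,B_i]$.

**Definition.** The family of objectives is *attainable* if for every $\varepsilon>0$ there is a constant $C$ with the following property. For every $N$ and $\pi$, some method satisfies
$$\sum_{t=1}^nL_i(y_t,\hat y_t^*)\le(1+\varepsilon)\Big(\sum_{t=1}^nK_i(y_t,\hat y_{j,t})+b_i\log\frac1{\pi_j}\Big)+C\tag{1}$$
for all $i,j,n$ and all sequences of outcomes and candidate forecasts. The value $b_i=\infty$ means that the coefficient is left unspecified, and it is then replaced by $C$ in (1).

The constant $C$ does not depend on $N$, $\pi$ or $n$. The best candidate may be different for each $i$.

### 2.3. Mixed Losses

For a finitely supported distribution $\nu$ on $\mathcal F$, define
$$g_{i,\nu}(y)=\begin{cases}-b_i\log\sum_f\nu(f)\exp\{-K_i(y,f)/b_i\},&b_i<\infty,\\[2pt] \sum_f\nu(f)K_i(y,f),&b_i=\infty.\end{cases}$$
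For finite $b_i$ this is the mixture used in Vovk's aggregating algorithm. In both cases it is convex in $\nu$, and it lies between the smallest and largest values of $K_i(y,\cdot)$ on the support of $\nu$.

For a finitely supported distribution $P$ on $\mathcal Y$, put
$$H_i(P)=\inf_\nu E_P\,g_{i,\nu}(Y).$$
When $b_i=\infty$, this is the Bayes risk $\inf_fE_PK_i(Y,f)$.

## 3. Forecast Combination with a Learned Synthetic Loss

### 3.1. Multi-objective AFTER

For coefficients $\alpha=(\alpha_1,\dots,\alpha_M)\in[0,\infty)^M$ and finitely supported distributions $\boldsymbol\nu=(\nu_1,\dots,\nu_M)$, let
$$G_{\alpha,\boldsymbol\nu}(y,a)=\sum_{i=1}^M\alpha_i\{L_i(y,a)-g_{i,\nu_i}(y)\}.$$
This is the synthetic loss of $a$ minus a benchmark in which each component has its own weights on the candidates.

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/(2+\varepsilon)$. Let $\beta_i=b_i$ if $b_i<\infty$, and $\beta_i=B_i/\varepsilon$ otherwise. Start with $\alpha_{i,1}=1/(MB_i)$. In period $t$, the *multi-objective AFTER* takes three steps.

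**Step 1:** For each objective $i$, form the probability weights
$$W_{i,j,t}\propto\pi_j\exp\Big(-\frac1{\beta_i}\sum_{s<t}K_i(y_s,\hat y_{j,s})\Big).$$
Let $\nu_{i,t}$ put mass $W_{i,j,t}$ at $\hat y_{j,t}$, and write $g_{i,t}=g_{i,\nu_{i,t}}$.

**Step 2:** Announce any $\hat y_t^*$ with $\sup_yG_{\alpha_t,\boldsymbol\nu_t}(y,\hat y_t^*)\le2^{-t}$.

**Step 3:** After observing $y_t$, set
$$\alpha_{i,t+1}=\alpha_{i,t}\Big(1+\frac\eta{B_i}\{L_i(y_t,\hat y_t^*)-g_{i,t}(y_t)\}\Big).$$

An objective on which the combination falls behind thus receives a larger coefficient.

**Theorem 1.** *Under Condition 1, the family of objectives is attainable if and only if*
$$\inf_{a\in\mathcal A}\ \sup_{y\in\mathcal Y}\ G_{\alpha,\boldsymbol\nu}(y,a)\le0\qquad\text{for all }\alpha\text{ and }\boldsymbol\nu.\tag{2}$$
*If (2) holds, the multi-objective AFTER is well defined, and for all $i,j,n$ and all data,*
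$$\sum_{t=1}^nL_i(y_t,\hat y_t^*)\le c_i\Big(\sum_{t=1}^nK_i(y_t,\hat y_{j,t})+\beta_i\log\frac1{\pi_j}\Big)+\frac{5B_i\log(2M)}\varepsilon,\tag{3}$$
*where $c_i=1+\varepsilon$ if $b_i<\infty$ and $c_i=(1+\varepsilon)^2$ otherwise.*

**Remarks:**

1. No convexity, continuity or properness is assumed. In particular, the indicator of a large error need not be smoothed.
2. For $M=1$, (2) is essentially the condition of Vovk (1998). His theorem is sharper in that case: it needs neither $\varepsilon$ nor $C$, and its lower bound uses equal prior weights.
3. Step 1 is the usual exponential weighting. Step 2 follows the halfspace idea of Blackwell (1956), and Step 3 is the multiplicative update of Cesa-Bianchi et al. (2007). The theorem shows that no other method attains a family that this two-level scheme misses. The proof of that fact uses random coding, as in rate-distortion theory (Shannon, 1959).
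4. If every $b_i=\infty$ and (2) fails, the proof gives a fixed finite pool of constant candidates against which some objective is missed by an amount linear in $n$.

### 3.2. Real-valued Forecasts

For point forecasts on the line, (2) can be replaced by a much simpler test.

**Condition 2:** $\mathcal Y\subset\mathcal A=\mathcal F=[0,D]$. For each $i$ and $y$, the function $a\mapsto L_i(y,a)$ is lower semicontinuous, vanishes at $a=y$, is non-increasing on $[0,y]$ and is non-decreasing on $[y,D]$.

Take outcomes $y<y'$ and a forecast $a\in(y,y')$. Let $P_p$ put mass $1-p$ at $y$ and $p$ at $y'$. Define
$$J_i(y,a,y')=\{p\in[0,1]:(1-p)L_i(y,a)+pL_i(y',a)\le H_i(P_p)\}.$$
These are the probabilities under which $a$ is acceptable for objective $i$. The set $J_i$ is cut out by affine inequalities in $p$, one for each $\nu$. It is therefore a closed interval, possibly empty.

**Theorem 2.** *Under Conditions 1 and 2, the following are equivalent.*

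*(a) The family is attainable.*

*(b) $\bigcap_iJ_i(y,a,y')\ne\emptyset$ for all outcomes $y<y'$ and all $a\in(y,y')$.*

*(c) Every subfamily of at most two objectives is attainable.*

*If these hold and $L_i\le K_i$ for all $i$, the forecast in Step 2 can be taken to be a convex combination of the current candidate forecasts.*

**Remarks:**

1. Every conflict among objectives already occurs between two of them, on data that take two values. The losses may be asymmetric and non-convex.
2. Suppose $K_i=L_i$ and $b_i=\infty$. Then (b) says that every forecast between two outcomes is optimal for all the losses under one common two-point distribution. In this sense, the agreement between losses that Chernov & Vovk (2009) obtain from properness is necessary for leading constant one.

### 3.3. Randomized Methods

A randomized method announces a distribution $Q_t$ on $\mathcal A$ and is charged $\int L_i(y_t,a)\,Q_t(da)$ in (1).

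**Theorem 3.** *Assume Condition 1. Let $\mathcal A$ be a compact metric space and each $L_i(y,\cdot)$ lower semicontinuous. The family is attainable by randomized methods if and only if, for every finitely supported $P$ on $\mathcal Y$, there is a distribution $Q$ on $\mathcal A$ with*
$$E_{P\times Q}L_i\le H_i(P),\qquad1\le i\le M.\tag{4}$$
*If every $b_i=\infty$ and no such $Q$ exists for some $P$, then there are $M$ constant candidates such that, for iid outcomes from $P$, every method misses some objective by an amount linear in $n$ in expectation.*

## 4. The Price of Outlier Protection

### 4.1. The $L_2$-, $L_1$- and $L_0$-losses Together

Fix leading constants $A_2,A_1,A_0\ge1$ and a penalty coefficient $b\in(0,\infty]$. Call a candidate's error large if its absolute value exceeds $\gamma>0$. For the combination, use a threshold $\Gamma\ge\gamma$. We also allow a tolerance $\omega\ge0$ below which errors of the combination are not charged; $\omega=0$ gives the ordinary losses. The three objectives are
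$$\begin{array}{lll}
L_2=(y-a)^2I(|y-a|>\omega),&K_2=A_2(y-f)^2,&b_2=\infty,\\
L_1=|y-a|\,I(|y-a|>\omega),&K_1=A_1|y-f|,&b_1=\infty,\\
L_0=I(|y-a|>\Gamma),&K_0=A_0I(|y-f|>\gamma),&b_0=b.
\end{array}\tag{5}$$
We say that objectives are attainable *on every range* if they are attainable with $\mathcal Y=\mathcal A=\mathcal F=[0,D]$ for every $D>0$.

Two functions describe the answer. The first is
$$\Phi(A)=\sup_{0<x\le1/2}\frac{x\,(2-A-2x)_+^2}{A-1+x},$$
which decreases from $\Phi(1)=1$ to $\Phi(2)=0$. For the second, let $h(p)=-p\log p-(1-p)\log(1-p)$ and $d=1/(1+e^{A_0/b})$, and put
$$T(p)=\begin{cases}A_0p,&0\le p\le d,\\ b\{h(p)-\log(1+e^{-A_0/b})\},&d<p\le1/2.\end{cases}$$
When $b=\infty$, we have $d=1/2$ and $T(p)=A_0p$.

**Theorem 4.** *The three objectives in (5) are attainable on every range by deterministic methods if and only if*

*(i) $\Gamma+\omega\ge2\gamma$;*

*(ii) $A_2\ge1+\Phi(A_1)$;*

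*(iii) $T(q)\ge1$, where $q=\min\{1/2,\,1-1/A_2\}$.*

*Conditions (i) and (iii) characterize the pair of objectives 2 and 0, and (ii) characterizes the pair 2 and 1. For $b=\infty$, condition (iii) reads*
$$A_0\ge2\qquad\text{and}\qquad\frac1{A_2}+\frac1{A_0}\le1.\tag{6}$$

**Remarks:**

1. Leading constant one for squared error rules out every finite $A_0$, however large $\Gamma$ is. Example 1 therefore reflects a limitation shared by all methods.
2. With the ordinary losses, the threshold must be doubled, and raising it further gains nothing. One can instead keep $\Gamma=\gamma$ and take $\omega=\gamma$. The bounds on the ordinary mean squared and mean absolute errors then gain the terms $\gamma^2$ and $\gamma$.
3. If $A_0>2$ and $1/A_2+1/A_0=1$, then (iii) holds exactly when $q\le d$, that is, when $b\ge A_0/\log(A_0-1)$. So the penalty coefficient stays finite on this part of the boundary of (6).
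4. For $A_2\ge2$ and finite $b$, (iii) becomes $b\log\{2/(1+e^{-A_0/b})\}\ge1$. This is the weighted majority bound for binary prediction (Littlestone & Warmuth, 1994; Vovk, 1998). A stricter accuracy requirement replaces $\log2$ by the entropy $h(1-1/A_2)$.
5. By (ii), the smallest common leading constant for squared and absolute error is about $1.159$.

Table 1 lists some points on the boundary.

**Table 1:** Smallest attainable constants for a given $A_2$, with $\Gamma=2\gamma$ and $\omega=0$

| $A_2$ | $A_1$ | $A_0$ | $b$ at this $A_0$ | $A_0$, randomized |
|---|---|---|---|---|
| 2 | 1 | 2 | $\infty$ | 1.25 |
| 1.5 | 1.03 | 3 | 4.33 | 1.5 |
| 1.25 | 1.10 | 5 | 3.61 | 2 |
| 1.1 | 1.23 | 11 | 4.78 | 3.5 |

*Note:* Entries are rounded. The first four in each row are attained together. The last column concerns objectives 2 and 0 only (Theorem 5).

The positive part of Theorem 4 does not need bounded outcomes.

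**Condition 3:** For a known $\tau$, we have $\max_j\hat y_{j,t}-\min_j\hat y_{j,t}\le\tau$ for all $t$.

**Corollary 1.** *Assume (i)–(iii) and Condition 3. For each $\varepsilon\in(0,1]$, there is a deterministic method, forecasting by convex combinations of the candidates, that satisfies (3) for the three objectives in (5) and arbitrary real outcomes. Here $B_0=A_0$, and $B_1,B_2$ depend only on $\tau$ and the parameters in (5). In particular, for finite $b$ and all $j,n$,*
$$\sum_{t=1}^nI(|y_t-\hat y_t^*|>\Gamma)\le(1+\varepsilon)\Big(A_0\sum_{t=1}^nI(|y_t-\hat y_{j,t}|>\gamma)+b\log\frac1{\pi_j}\Big)+\frac{9A_0}\varepsilon.$$

The bound in Condition 3 follows from the first condition of Cheng & Yang (2015), with their constant doubled. Their exponential moment condition on the innovations is not needed.

### 4.2. Which Accuracy Losses Allow Outlier Protection?

Let $\ell$ be an even convex function on the line that vanishes at $0$ and is positive elsewhere. Let $\psi$ be its right derivative. Consider the accuracy objective with $L=\ell(y-a)$, $K=\ell(y-f)$ and unspecified penalty coefficient, so that the leading constant is one.

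**Corollary 2.** *Let $\Gamma\ge2\gamma$ and $b=\infty$. This accuracy objective and objective 0 of (5) are attainable together on every range by deterministic methods if and only if*
$$A_0\ge1+\frac{\psi(\infty)}{\psi(\Gamma)}.$$

The smallest $A_0$ is $2$ for the $L_1$-loss, and $1+\max(1,k/\Gamma)$ for the loss of Huber (1964) with corner at $k$. No finite $A_0$ works for the $L_2$-loss or for a symmetric convex $L_{210}$-loss.

Cheng & Yang (2015) found numerically that robust combining can produce more outliers than quadratic combining. For worst-case guarantees the order is reversed: among these losses, exactly those with bounded $\psi$ are compatible with outlier protection.

### 4.3. The Gain from Randomization

**Theorem 5.** *Let $\omega=0$ and $b=\infty$. Objectives 2 and 0 of (5) are attainable on every range by randomized methods if and only if*
$$\Gamma\ge2\gamma\qquad\text{and}\qquad(A_2-1)(A_0-1)\ge\frac14.$$

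**Remarks:**

1. The second inequality in (6) is $(A_2-1)(A_0-1)\ge1$. Randomization lowers this bound by a factor of exactly four and removes the requirement $A_0\ge2$.
2. By the last part of Theorem 3, the trade-off in Theorem 5 is already forced by bounded iid data and two constant candidates.

## 5. Conclusion

For finitely many bounded losses, the one-period inequality (2) decides which oracle inequalities can hold together in the sense of (1). Whenever they can, a synthetic loss with learned coefficients achieves them. For squared error, absolute error and large errors, the attainable region is explicit. It shows that guaranteed outlier protection always costs some squared error, while it need cost nothing in the leading constant for absolute error.

We have not determined the best penalty coefficients when only equal prior weights are considered, or the randomized region for all three losses together. The empirical performance of the method also remains to be studied.

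## Appendix

The lower bound in Theorem 1 rests on the following lemma. It says that a fixed pool of candidates can match a mixed loss on every outcome sequence, even after paying the penalty.

**Lemma 1.** *Let $K$ take values in $[0,B]$, let $0<b<\infty$, and let $g$ be the mixed loss of a finitely supported $\nu$. Fix $\delta>0$. For all large $n$, there are finitely many sequences $(f_{j,1},\dots,f_{j,n})$ and prior weights $\pi_j$ such that, for every $(y_1,\dots,y_n)\in\mathcal Y^n$,*
$$\min_j\Big(\sum_{t=1}^nK(y_t,f_{j,t})+b\log\frac1{\pi_j}\Big)\le\sum_{t=1}^ng(y_t)+\delta n.$$

**Proof of Lemma 1.**

All the $f_{j,t}$ will lie in the support of $\nu$. This support is finite and $K$ is bounded. So there is a finite $\mathcal Y_0\subset\mathcal Y$ such that each $y$ has some $y_0\in\mathcal Y_0$ with $|K(y,f)-K(y_0,f)|\le\delta/3$ on the support. Then also $|g(y)-g(y_0)|\le\delta/3$. It suffices to prove the claim on $\mathcal Y_0^n$ with $\delta/3$ in place of $\delta$.

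Put
$$s=n\log|\mathcal Y_0|+1,\quad k_0=\lfloor nB/b\rfloor+1,\quad R=2ek_0s,\quad N=\lceil Re^{nB/b}\rceil.$$
Draw the $f_{j,t}$, for $j\le N$ and $t\le n$, independently from $\nu$. Fix a sequence in $\mathcal Y_0^n$ and let
$$Z_j=\exp\Big(-\frac1b\sum_tK(y_t,f_{j,t})\Big).$$
The $Z_j$ are iid with values in $(e^{-k_0},1]$, and their mean is $z=\exp\{-\sum_tg(y_t)/b\}\ge e^{-nB/b}$. Since $Z_1\le\sum_{k=1}^{k_0}e^{1-k}I(Z_1>e^{-k})$, some $k\in\{1,\dots,k_0\}$ satisfies
$$\rho:=\Pr(Z_1>e^{-k})\ge ze^{k-1}/k_0.$$

Let $j_0=\lceil s/\rho\rceil$. Then $j_0\le2s/\rho\le Re^{-k}/z\le N$. The probability that no $j\le j_0$ has $Z_j>e^{-k}$ is at most $e^{-\rho j_0}\le e^{-s}$. Summing over $\mathcal Y_0^n$ gives $1/e<1$. Hence there is one realization of the pool in which every sequence has such a $j$, for its own $k$ and $j_0$.

Take $\pi_j=1/(jS)$, where $S=\sum_{l\le N}1/l=O(n)$. For the candidate just found,
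$$\sum_tK(y_t,f_{j,t})+b\log\frac1{\pi_j}\le bk+b\log\frac{RSe^{-k}}z=\sum_tg(y_t)+b\log(RS).$$
The last term is $O(\log n)$ and does not depend on the sequence. This proves the lemma. ∎

**Proof of Theorem 1.**

*Sufficiency.* Write $r_{i,t}=L_i(y_t,\hat y_t^*)-g_{i,t}(y_t)$. Since $|r_{i,t}|\le B_i$ and $\eta\le1/3$, the coefficients $\alpha_{i,t}$ stay positive, and (2) makes Step 2 possible. By Steps 2 and 3,
$$\sum_iB_i\alpha_{i,t+1}=\sum_iB_i\alpha_{i,t}+\eta\,G_{\alpha_t,\boldsymbol\nu_t}(y_t,\hat y_t^*)\le\sum_iB_i\alpha_{i,t}+2^{-t}.$$
This sum starts at $1$ and so never exceeds $2$. Therefore $\prod_{t\le n}(1+\eta r_{i,t}/B_i)\le2M$ for each $i$.

Take logarithms. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $r_{i,t}^2\le B_i\{L_i(y_t,\hat y_t^*)+g_{i,t}(y_t)\}$. This gives
$$(1-\eta)\sum_tL_i(y_t,\hat y_t^*)\le(1+\eta)\sum_tg_{i,t}(y_t)+\frac{B_i\log(2M)}\eta.$$
Now $(1+\eta)/(1-\eta)=1+\varepsilon$ and $1/\{\eta(1-\eta)\}=(2+\varepsilon)^2/(2\varepsilon)\le5/\varepsilon$. Hence
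$$\sum_tL_i(y_t,\hat y_t^*)\le(1+\varepsilon)\sum_tg_{i,t}(y_t)+\frac{5B_i\log(2M)}\varepsilon.\tag{7}$$

Next let $m_{i,t}=-\beta_i\log\sum_jW_{i,j,t}\exp\{-K_i(y_t,\hat y_{j,t})/\beta_i\}$. These terms telescope, so for every $j$,
$$\sum_tm_{i,t}=-\beta_i\log\sum_l\pi_l\,e^{-\sum_tK_i(y_t,\hat y_{l,t})/\beta_i}\le\sum_tK_i(y_t,\hat y_{j,t})+\beta_i\log\frac1{\pi_j}.\tag{8}$$
If $b_i<\infty$, then $g_{i,t}(y_t)=m_{i,t}$. If $b_i=\infty$, the bound $e^{-\varepsilon x}\le1-(1-e^{-\varepsilon})x$ on $[0,1]$ gives
$$m_{i,t}\ge\frac{1-e^{-\varepsilon}}\varepsilon\,g_{i,t}(y_t)\ge\frac{g_{i,t}(y_t)}{1+\varepsilon}.$$
In both cases (7) and (8) yield (3). Since $\varepsilon$ is arbitrary, the family is attainable.

*Necessity.* Suppose (2) fails for some $\alpha$ and $\boldsymbol\nu$. Normalize so that $\sum_i\alpha_i=1$, and write $g_i=g_{i,\nu_i}$. There is a $\delta>0$ such that every $a$ has an outcome $y(a)$ with $G_{\alpha,\boldsymbol\nu}(y(a),a)\ge3\delta$.

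For large $n$, build one group of candidates for each objective. If $b_i<\infty$, use Lemma 1 with $K_i$, $b_i$, $\nu_i$ and $\delta$. If $b_i=\infty$, use the constant candidates in the support of $\nu_i$, with equal weights. On every sequence, one of these has cumulative $K_i$-loss at most the $\nu_i$-average, which is $\sum_tg_i(y_t)$. Merge the groups and divide all prior weights by $M$.

Given any method for this pool, generate the outcomes by $y_t=y(\hat y_t^*)$. Then
$$\sum_i\alpha_i\sum_{t=1}^n\{L_i(y_t,\hat y_t^*)-g_i(y_t)\}\ge3\delta n.\tag{9}$$

Suppose the family were attainable. Choose $\varepsilon$ with $\varepsilon(\max_iB_i+\delta)\le\delta$, and take a method satisfying (1). Applying (1) to the best member of group $i$ gives
$$\sum_tL_i(y_t,\hat y_t^*)\le(1+\varepsilon)\Big(\sum_tg_i(y_t)+\delta n\Big)+C'\le\sum_tg_i(y_t)+2\delta n+C',$$
where $C'$ does not depend on $n$. This contradicts (9) for large $n$. ∎

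**Proof of Theorem 2.**

*(b) implies (a).* Fix $\alpha$ and $\boldsymbol\nu$, and write $G=G_{\alpha,\boldsymbol\nu}$. Define
$$U=\{a:G(y',a)>0\text{ for some outcome }y'>a\},$$
$$V=\{a:G(y,a)>0\text{ for some outcome }y<a\}.$$
By lower semicontinuity, both sets are open in $[0,D]$.

They are also disjoint. Otherwise there would be $y<a<y'$ with $G(y,a)>0$ and $G(y',a)>0$. But any $p\in\bigcap_iJ_i(y,a,y')$ satisfies $(1-p)G(y,a)+pG(y',a)\le0$.

Since $D\notin U$ and $0\notin V$, connectedness gives a point $a\notin U\cup V$. Then $G(y,a)\le0$ for all outcomes $y\ne a$. The same holds for $y=a$, because $L_i(a,a)=0$ and $g_{i,\nu_i}\ge0$. Thus (2) holds. This step is related to the intermediate value argument of defensive forecasting (Chernov & Vovk, 2009).

For the last assertion of the theorem, let $f_-$ and $f_+$ be the smallest and largest points in the supports of the $\nu_i$. For $y'>f_+$ and each $f$ in these supports,
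$$L_i(y',f_+)\le L_i(y',f)\le K_i(y',f).$$
Hence $L_i(y',f_+)\le g_{i,\nu_i}(y')$, so $f_+\notin U$. Likewise $f_-\notin V$. The connectedness argument now applies to $[f_-,f_+]$.

*(a) implies (b).* Suppose that $\bigcap_iJ_i(y,a_0,y')$ is empty. Consider the affine functions
$$\varphi_{i,\nu}(p)=E_{P_p}\{L_i(Y,a_0)-g_{i,\nu}(Y)\}.$$
The compact intervals $\{p\in[0,1]:\varphi_{i,\nu}(p)\le0\}$ have empty intersection. By Helly's theorem on the line, at most two of them already have empty intersection. So there are $(i,\nu)$ and $(i',\nu')$ with $\max(\varphi_{i,\nu},\varphi_{i',\nu'})>0$ on $[0,1]$. The minimax theorem for $2\times2$ games gives $\lambda\in[0,1]$ such that $\lambda\varphi_{i,\nu}+(1-\lambda)\varphi_{i',\nu'}$ is positive at both $p=0$ and $p=1$.

If $i\ne i'$, give these two objectives the coefficients $\lambda,1-\lambda$ and the distributions $\nu,\nu'$. If $i=i'$, give it coefficient $1$ and the distribution $\lambda\nu+(1-\lambda)\nu'$, and use the convexity of $g_{i,\nu}$ in $\nu$. Set all other coefficients to zero. In either case $G(y,a_0)>0$ and $G(y',a_0)>0$.

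By Condition 2, $G(y,a)\ge G(y,a_0)$ for $a\ge a_0$, and $G(y',a)\ge G(y',a_0)$ for $a\le a_0$. So (2) fails, and Theorem 1 shows that (a) fails.

*(b) and (c) are equivalent.* Intervals have a common point if and only if every two of them do. Apply the equivalence of (a) and (b) to each subfamily of at most two objectives. ∎

**Proof of Theorem 3.**

We use the following case of the minimax theorem of Fan (1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Z$ be convex. If a real function $F$ on $X\times Z$ is affine in each argument and lower semicontinuous in the first, then $\min_X\sup_ZF=\sup_Z\min_XF$.

Here $X$ is the set of distributions on $\mathcal A$ with the weak topology. It is compact, and $Q\mapsto\int L_i(y,a)\,Q(da)$ is lower semicontinuous. By Theorem 1 with $X$ in place of $\mathcal A$, randomized attainability is equivalent to
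$$\min_Q\sup_PE_{P\times Q}\,G_{\alpha,\boldsymbol\nu}\le0\qquad\text{for all }\alpha,\boldsymbol\nu,\tag{10}$$
where $P$ ranges over finitely supported distributions.

If (4) can be satisfied for every $P$, then $\sup_P\min_QE_{P\times Q}G_{\alpha,\boldsymbol\nu}\le0$, and the minimax theorem gives (10).

Conversely, suppose no $Q$ satisfies (4) for some $P$. By compactness, $\min_Q\max_i\{E_{P\times Q}L_i-H_i(P)\}>0$. Apply the minimax theorem with $Z$ the simplex of coefficients. It gives $\alpha$ with $\sum_i\alpha_i=1$ and $\delta>0$ such that
$$\sum_i\alpha_i\{E_{P\times Q}L_i-H_i(P)\}\ge2\delta\qquad\text{for all }Q.$$
Choose $\nu_i$ with $E_Pg_{i,\nu_i}\le H_i(P)+\delta$. Then $E_{P\times Q}G_{\alpha,\boldsymbol\nu}\ge\delta$ for all $Q$, so (10) fails.

If every $b_i=\infty$, each $\nu_i$ can be a point mass at some $f_i$. For iid outcomes from $P$, $Q_t$ is independent of $y_t$. The $\alpha$-average of the expected excess losses over the constant candidates $f_i$ is therefore at least $\delta n$. ∎

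**Proof of Theorem 4.**

Conditions 1 and 2 hold on each $[0,D]$, so we apply Theorem 2. For $y<a<y'$, write
$$u=a-y,\qquad v=y'-a,\qquad\Delta=u+v,\qquad x=u/\Delta.$$
By reflection we may assume $u\le v$, so $0<x\le1/2$.

*The intervals $J_2$ and $J_1$.* We have $H_2(P_p)=A_2\Delta^2p(1-p)$ and $H_1(P_p)=A_1\Delta\min(p,1-p)$. Hence the inequalities
$$(p-x)^2\le(A_2-1)p(1-p),\tag{11}$$
$$x+p(1-2x)\le A_1\min(p,1-p)\tag{12}$$
imply $p\in J_2$ and $p\in J_1$, respectively. When $u>\omega$, they describe $J_2$ and $J_1$ exactly.

The solutions of (11) form an interval containing $x$. Put $p_x=x/(A_1-1+2x)\le1/2$. Every solution of (12) is at least $p_x$, and every $p\in[p_x,1/2]$ is a solution. Direct calculation gives
$$\frac{(p_x-x)_+^2}{p_x(1-p_x)}=\frac{x\,(2-A_1-2x)_+^2}{A_1-1+x}.$$
Thus (ii) holds if and only if $p_x$ satisfies (11) for every $x\in(0,1/2]$ with $p_x>x$.

*The function $H_0$.* If $\Delta\le2\gamma$, the midpoint is within $\gamma$ of both outcomes, so $H_0(P_p)=0$.

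Let $\Delta>2\gamma$. No candidate forecast is within $\gamma$ of both outcomes, so it suffices to consider $\nu$ supported on $\{y,y'\}$. For $b=\infty$ this gives $H_0(P_p)=A_0\min(p,1-p)$.

For finite $b$, put $\theta=e^{-A_0/b}$, so that $d=\theta/(1+\theta)$. The numbers $e^{-g_{0,\nu}(y')/b}$ and $e^{-g_{0,\nu}(y)/b}$ equal $(1+\theta)s$ and $(1+\theta)(1-s)$, where $s$ ranges over $[d,1-d]$ as $\nu$ varies. Therefore
$$H_0(P_p)=b\min_{d\le s\le1-d}\{-p\log s-(1-p)\log(1-s)\}-b\log(1+\theta).$$
For $p\le1/2$ the minimum is at $s=\max(p,d)$, and the value is $T(p)$.

Extend $T$ by $T(1-p)=T(p)$. Then $H_0(P_p)=T(p)$ on $[0,1]$ for every $b$. The function $T$ is continuous and increases on $[0,1/2]$.

*Sufficiency.* First suppose $\Delta\le2\gamma$ and $v>\Gamma$. Then $u\le\gamma\le\Gamma$, and (i) gives $u<2\gamma-\Gamma\le\omega$. All three losses $L_i(y,a)$ vanish, so $p=0$ belongs to every $J_i$.

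In all other cases $J_0\supset[q,1/2]$. Indeed, if $v\le\Gamma$, then $L_0$ vanishes at both outcomes. If $\Delta>2\gamma$, then (iii) gives $H_0(P_p)\ge1$ on $[q,1/2]$. Take
$$p=\max\{x,p_x,q\}\le1/2.$$
Then $p\in J_0\cap J_1$, and it remains to check (11).

- If $p=x$, it is immediate.
- If $p=p_x>x$, it follows from (ii).
- If $p=q>x$, then $(q-x)^2\le q^2\le(A_2-1)q(1-q)$, because $q\le1-1/A_2$.

For the pair 2 and 1 alone, use $p=\max\{x,p_x\}$. For the pair 2 and 0 alone, take $A_1=2$, which makes (ii) automatic.

*Necessity of (i).* Suppose $\Gamma+\omega<2\gamma$. Take $\Delta=2\gamma$ and $\omega<u<2\gamma-\Gamma$. Then $v>\Gamma$ and $H_0=0$, so $J_0\subset\{0\}$. But $p=0$ violates (11). Hence $J_0\cap J_2$ is empty.

*Necessity of (ii).* Given $x$ with $p_x>x$, take $\Delta>\omega/x$. A point of $J_1\cap J_2$ is at least $p_x$. The interval $J_2$ contains this point and $x$, so it contains $p_x$.

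*Necessity of (iii).* Fix $u>\max(\Gamma,\omega)$ and let $\Delta\to\infty$, so that $x\to0$. Any $p_\Delta\in J_0\cap J_2$ satisfies (11) and $T(p_\Delta)\ge1$. A limit point $p$ therefore satisfies $T(p)\ge1$ and $p^2\le(A_2-1)p(1-p)$. The latter gives $p\le1-1/A_2$. Either $p\le q$ or $q=1/2$, and in both cases $T(q)\ge T(p)\ge1$.

Finally, for $b=\infty$, (iii) says $A_0q\ge1$, which is (6). ∎

**Proof of Corollary 1.**

Condition (iii) implies $A_2>1$. Choose $R>\max\{\Gamma,\omega,\tau/(A_2-1)\}$ and put $D=2R+\tau$. In each period, shift the origin so that the smallest candidate forecast is $R$. The losses are unchanged by this shift.

Run the multi-objective AFTER on $[0,D]$, giving it each shifted outcome clipped to $[0,D]$. Since $L_i\le K_i$, Theorem 2 lets us choose its forecast $a$ between the smallest and largest candidate forecasts. Thus $a$ and every candidate forecast $f$ lie in $[R,R+\tau]$. Inequality (3) holds for the clipped outcomes.

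For $c\ge1$, the function $y\mapsto L_i(y,a)-cK_i(y,f)$ is non-increasing on $[D,\infty)$:

- For $i=0$, it is constant.
- For $i=1$, its derivative is $1-cA_1\le0$.
- For $i=2$, its derivative is $2(y-a)-2cA_2(y-f)\le2\{\tau-(A_2-1)R\}<0$.

By symmetry, it is non-decreasing on $(-\infty,0]$. Replacing a clipped outcome by the true one therefore cannot increase $L_i-c_iK_i$, and (3) remains valid. The last display of the corollary uses $5\log6<9$. ∎

**Proof of Corollary 2.**

Keep the notation $u\le v$ from the proof of Theorem 4, and let
$$p=\frac{\psi(u)}{\psi(u)+\psi(v)}\le\frac12.$$
Then $(1-p)\psi(u)-p\psi(v)=0$ is a subgradient of $f\mapsto E_{P_p}\ell(Y-f)$ at $a$. So $p$ belongs to the interval of the accuracy objective. If $\ell$ is differentiable at $u$ and $v$, it is the only point of that interval.

If $v\le\Gamma$, then $p\in J_0$. Otherwise $\Delta>2\gamma$ and $H_0(P_p)=A_0p$. If $u\le\Gamma<v$, the expected $L_0$-loss is $p$, so again $p\in J_0$. If $u>\Gamma$, then $p\in J_0$ exactly when
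$$A_0\ge1+\psi(v)/\psi(u).$$
Since $\psi$ is non-decreasing, the stated condition is sufficient by Theorem 2. For necessity, let $u\downarrow\Gamma$ and $v\to\infty$ through points of differentiability, and use the right-continuity of $\psi$. ∎

**Proof of Theorem 5.**

We apply Theorem 3. If $P$ has mean $\mu$ and variance $\sigma^2$, then
$$H_2(P)=A_2\sigma^2,\qquad E_{P\times Q}L_2=\sigma^2+E_Q(a-\mu)^2.$$

*Sufficiency.* Choose $f\in[0,D]$ to maximize the probability $s$ of $S=[f-\gamma,f+\gamma]$. Then $s>0$ and $H_0(P)=A_0(1-s)$. Put $r=(1-s)/s$, and let $z\in[0,D]$ be the point of $S$ nearest to $\mu$. If $z\ne\mu$, Cantelli's inequality gives $s\le\sigma^2/\{\sigma^2+(z-\mu)^2\}$. So in all cases $(z-\mu)^2\le r\sigma^2$.

Let $Q$ choose $z$ with probability $w=\{1-(A_0-1)r\}_+$, and $\mu$ otherwise. Every point of $S$ is within $2\gamma\le\Gamma$ of $z$. Hence
$$E_{P\times Q}L_0\le1-ws\le A_0(1-s),$$
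$$E_{P\times Q}L_2\le(1+wr)\sigma^2\le\Big(1+\frac1{4(A_0-1)}\Big)\sigma^2\le A_2\sigma^2.$$
This is (4).

*Necessity.* Suppose $\Gamma<2\gamma$. Let $P$ put mass $1-s$ at $0$ and mass $s\in(0,1)$ at $2\gamma$. Then $H_0(P)=0$, so (4) forces $a\ge2\gamma-\Gamma$ almost surely under $Q$. It follows that
$$(1-s)(2\gamma-\Gamma)^2\le4A_2\gamma^2s(1-s),$$
which is false for small $s$.

For the product inequality, fix $r>0$ and an integer $k\ge1$, and put $s=1/(1+r)$. Let $P$ put mass $s$ at $0$ and mass $(1-s)/k$ at each of the points $R+3\Gamma l$, $1\le l\le k$, where $R$ is large. Let $Q$ satisfy (4), and put $w=Q([0,\Gamma])$.

A forecast is within $\Gamma$ of at most one atom of $P$. Comparison with the constant candidate $0$ gives
$$1-ws-1/k\le E_{P\times Q}L_0\le A_0(1-s),$$
so that $w\ge1-(A_0-1)r-1/(ks)$. The inequality for squared error gives
$$A_2-1\ge w(\mu-\Gamma)^2/\sigma^2.$$
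As $R\to\infty$, the ratio $(\mu-\Gamma)^2/\sigma^2$ tends to $r$. Letting $R\to\infty$ and then $k\to\infty$, we obtain
$$A_2-1\ge r\{1-(A_0-1)r\}\qquad\text{for every }r>0.$$
This forces $A_0>1$. The choice $r=1/\{2(A_0-1)\}$ gives $(A_2-1)(A_0-1)\ge1/4$. ∎
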